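# Opinion dynamics over issue sequences with issue-dependent stubbornness: The exact consensus threshold of a fixed network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a sequence of issues, the Friedkin–Johnsen (F-J) model can reach consensus even though its agents are stubborn. This paper determines how fast stubbornness may grow before that guarantee is lost. The influence digraph is fixed, its edge weights may vary but stay bounded away from zero, and the susceptibilities may change arbitrarily between issues. Each rooted digraph is assigned a rational exponent $\gamma\ge1$ that does not depend on the weights. For every nonincreasing sequence $\epsilon_s\in(0,1)$, we prove that consensus is achieved under all susceptibility schedules bounded below by $\epsilon_s$ if and only if $\sum_s\epsilon_s^{\gamma}=\infty$. Among rooted networks of a given size, the directed ring has the largest exponent: $m$ for $2m+1$ agents and $m-1+1/m$ for $2m$ agents. We also characterize the rooted networks on which non-summable susceptibilities always suffice for consensus. Two examples with fractional exponents are worked out.

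## 1. Introduction

In the model of DeGroot (1974), agents repeatedly average the opinions of their neighbors. Friedkin and Johnsen (1999) added an attachment to initial opinions, which usually prevents agreement on a single issue. Tian and Wang (2018) showed that agreement can return over a path-dependent sequence of issues. They consider constant weights and susceptibilities, with no fully stubborn agent and with a stubborn agent in each closed component. Their Theorem 2 states that consensus is achieved exactly when one partially stubborn agent influences all the other partially stubborn agents. Equivalently, the network is rooted.

This dynamics is now called the concatenated F-J model, and Bernardo et al. (2021) applied it to climate negotiations. The closest earlier work is Wang et al. (2023), where stubbornness and participation change with the issue and four sufficient conditions for consensus are obtained. Wang et al. (2026) prove convergence on fixed strongly connected networks when a voting rule switches agents between partial and full stubbornness.

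Related results concern general averaging systems. Hendrickx and Tsitsiklis (2013) prove convergence under cut-balance, which can fail when susceptibilities have unbounded ratios. Blondel and Olshevsky (2014) characterize consensus for finite sets of stochastic matrices through pairs of sets that avoid each other. Asynchronous averaging converges on undirected graphs (Elboim et al., 2024), but can fail on a directed three-cycle (Chen et al., 2018). Cicolani et al. (2026) give graph-dependent sufficient conditions for continuous-time consensus under decaying excitation. To our knowledge, the exact decay of susceptibility that a given directed network tolerates has not been determined.

We determine it for every fixed digraph with edge weights bounded away from zero. Let $\epsilon_s\in(0,1)$ be nonincreasing. Theorem 3 states that all schedules with susceptibilities at least $\epsilon_s$ give consensus if and only if the network is rooted and
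$$\sum_s\epsilon_s^{\gamma(\mathcal G)}=\infty,$$
where $\gamma(\mathcal G)$ is the graph invariant of Definition 2. Constant $\epsilon_s$ recovers Theorem 2 of Tian and Wang. Theorem 4 drops the common lower bound. On a rooted network, non-summable susceptibilities always give consensus unless the root component can be drawn on a circle, not at a single point, with every edge turning forward by less than half a turn.

The main difficulty is to show that every persistent disagreement eventually rotates through the network in a fixed pattern. For this we count sign changes along a closed walk, a device familiar from cyclic feedback systems (Mallet-Paret and Smith, 1990). Our counterexamples use the random-walk description of F-J equilibria (Ghaderi and Srikant, 2014).

Section 2 defines the exponent and the model. Section 3 constructs oscillating solutions, and Section 4 analyzes an arbitrary solution that misses consensus. The consensus criteria follow in Section 5. Section 6 gives examples and Section 7 concludes.

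**Notation:** $\mathbf 1$ is the all-ones vector, and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The floor, ceiling and fractional part of $a$ are $\lfloor a\rfloor$, $\lceil a\rceil$ and $\{a\}$. Issue indices are also called times, and intervals of times consist of integers.

## 2. Preliminaries

### 2.1 Basic concepts on graphs and windings

Let $\mathcal G=(V,E)$ be a loopless digraph on $n\ge2$ agents. An edge $(i,j)$ means that $i$ listens to its *neighbor* $j$. This reverses the orientation of Tian and Wang (2018). Two agents are *adjacent* if one is a neighbor of the other.

A strongly connected component is *closed* if no edge leaves it. The digraph is *rooted* if it has exactly one closed component, denoted by $\mathcal R$. Walks are directed and may repeat edges. For a function $\Delta$ on edges, $\Delta(P)$ is its sum along the walk $P$.

**Definition 1.** A *winding* is a nonnegative function on the edges of $\mathcal R$, not identically zero, whose sum along every closed walk is an even integer. Two windings are *equivalent* if these sums agree. For integers $k,K\ge1$:

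- a winding $\Delta$ is *$k$-loose* if $\Delta(P)<1$ for every walk $P$ in $\mathcal R$ with $k$ edges;
- a winding $D$ is *$K$-sparse* if it is integer-valued and $D(P)\le1$ for every walk $P$ in $\mathcal R$ with $K$ edges.

Both inequalities then hold for shorter walks too.

**Definition 2.** A pair $(k,K)$ with $1\le k\le K$ is *admissible* if some $k$-loose winding is equivalent to a $K$-sparse one. The *exponent* of a rooted digraph is
$$\gamma(\mathcal G)=\max\{k+1-k/K:\ (k,K)\text{ admissible}\},$$
with $\gamma(\mathcal G)=1$ if there is no admissible pair.

**Lemma 1.**

(i) Equivalent windings satisfy $\Delta_{ij}=D_{ij}+\phi_j-\phi_i$ for some real numbers $\phi_i$.

(ii) Every $k$-loose winding is equivalent to a $k$-sparse one.

(iii) Suppose every edge of $\mathcal R$ lies on a cycle of length at most $r$. Then a $k$-loose winding has $k<r/2$, and a $K$-sparse winding has $K\le r/2$.

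**Proof.** Fix walks $P_i$ from one vertex of $\mathcal R$ to each vertex $i$ of $\mathcal R$.

(i) Take $\phi_i=\Delta(P_i)-D(P_i)$. Close both $P_j$ and $P_i$ followed by $(i,j)$ with the same return walk, and compare the sums.

(ii) Put $\theta_i=\Delta(P_i)$. The same comparison shows that $\theta_i+\Delta_{ij}-\theta_j$ is an even integer. Thus
$$D_{ij}=\lfloor\theta_i+\Delta_{ij}\rfloor-\lfloor\theta_i\rfloor=\Delta_{ij}+\{\theta_i\}-\{\theta_j\}$$
is an equivalent integer winding. On walks with $k$ edges, $D(P)<\Delta(P)+1<2$.

(iii) Some cycle of length at most $r$ has sum at least $2$. The walks with $p$ edges along it have average sum at least $2p/r$. ∎

Hence $\gamma(\mathcal G)$ is a maximum over finitely many pairs. A sparse winding is the indicator of the edges joining the two classes of a two-coloring. By (i), $\gamma(\mathcal G)$ can therefore be computed from finitely many systems of linear inequalities.

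**Remark 1.** Place agent $i$ at angle $\pi\theta_i$. A $1$-loose winding exists exactly when the agents of $\mathcal R$ can be placed on a circle, not all at one point, so that each edge turns counterclockwise by an angle in $[0,\pi)$. If all these angles are positive, reversing the edges between two half circles gives an acyclic digraph. This reversal is the push operation studied by Klostermeyer (1999).

### 2.2 The F-J model with issue-dependent stubbornness

Let $W(s)=[w_{ij}(s)]$ be the stochastic influence matrix for issue $s=0,1,\dots$. The following assumption holds throughout.

**Assumption 1.** There is $w\in(0,1]$ such that, for all $s$ and $i\ne j$, $w_{ij}(s)\ge w$ if $(i,j)\in E$, and $w_{ij}(s)=0$ otherwise.

A *schedule* is a family of susceptibilities $\xi_i(s)\in[0,1]$ such that, at every issue, each closed component contains an agent with $\xi_i(s)<1$. This is the well-posedness assumption of Tian and Wang (2018), and it makes $\Xi(s)W(s)$ Schur stable, where $\Xi(s)=\operatorname{diag}(\xi_i(s))$. The initial opinions for successive issues satisfy
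$$x(s+1)=\Psi(s)x(s),\qquad \Psi(s)=(I-\Xi(s)W(s))^{-1}(I-\Xi(s)).\tag{1}$$
Equivalently,
$$x_i(s+1)=(1-\xi_i(s))x_i(s)+\xi_i(s)\sum_jw_{ij}(s)x_j(s+1).\tag{2}$$
Each $\Psi(s)$ is stochastic, so the largest opinion is nonincreasing and the smallest is nondecreasing.

**Definition 3.** System (1) *achieves consensus* if, for every $x(0)$, the solution converges to a multiple of $\mathbf 1$.

**Lemma 2.** Let $y\ge0$ satisfy (2), and let $(i,j)\in E$.

(i) If $y_i(t)<y_i(t-1)$, then $\sum_lw_{il}(t-1)y_l(t)\le y_i(t)$. In particular, $y_j(t)\le y_i(t)/w$.

(ii) $y_i(t)\ge w\,\xi_i(t-1)\,y_j(t)$.

(iii) For $u<t$,
$$y_i(t)\ge\frac w2\min\Big\{1,\sum_{u\le s<t}\xi_i(s)\Big\}\min_{u<s\le t}y_j(s).$$

**Proof.** Parts (i) and (ii) follow directly from (2). Iterating (2) gives
$$y_i(t)\ge w\Big(1-\prod_{u\le s<t}(1-\xi_i(s))\Big)\min_{u<s\le t}y_j(s).$$
Now use $1-e^{-a}\ge\min\{1,a\}/2$. ∎

Call agent $i$ *persistent* if $\sum_s\xi_i(s)=\infty$.

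**Lemma 3.** Let $M=\lim_s\max_ix_i(s)$.

(i) If $i$ is persistent and $\limsup x_i=M$, then $\limsup x_j=M$ for every neighbor $j$. The analogous statement holds for lower limits.

(ii) The opinion of a non-persistent agent converges. If there are two such agents and all $\xi_i(s)<1$, system (1) does not achieve consensus.

**Proof.** (i) Otherwise the sum in (2) is eventually at most $M-c$ for some $c>0$. Persistence then gives $\limsup x_i\le M-c$.

(ii) By (2), $|x_i(s+1)-x_i(s)|\le\xi_i(s)\operatorname{osc}x(s)$, which gives convergence. Choose $t$ so that $\sum_{s\ge t}\xi_i(s)<1/3$ for both agents. The matrices $\Psi(s)$ are invertible, so we may prescribe $x(t)\in[0,1]^n$ with these agents at $0$ and $1$. Their opinions stay at least $1/3$ apart. ∎

## 3. Oscillation of the F-J model over issue sequences

An admissible pair allows two opposite opinions to circulate. Under a lower bound $\epsilon$, a half turn loses $O(\epsilon^k)$ of the disagreement, and a pause of $T$ issues loses $O((T\epsilon)^K)$. The next construction balances these losses.

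**Theorem 1.** Let $\mathcal G$ be rooted and $(k,K)$ admissible. Let $\epsilon_s\in(0,1)$ be nonincreasing with $\sum_s\epsilon_s^{k+1-k/K}<\infty$. Then there is a schedule with $\xi_i(s)\ge\epsilon_s$ and all agents persistent under which some solution of (1) does not converge.

**Proof.** Let $\Delta$ be $k$-loose and $D$ be $K$-sparse, with $\Delta_{ij}=D_{ij}+\phi_j-\phi_i$. Since $k\le K$, the winding $(1-\tau)D+\tau\Delta$ is $k$-loose for $0<\tau\le1$. Taking $\tau$ small and shifting $\phi$, we may assume $0\le\phi_i<1$. The function $\phi$ is not constant, because $\Delta\ne D$. Choose colors $c_i=\pm1$ on $\mathcal R$ with $c_j=(-1)^{D_{ij}}c_i$ on every edge.

*The schedule.* Divide the issues into consecutive blocks, and let $\alpha_b$ be the value of $\epsilon_s$ at the first issue of block $b$. Each block has two parts.

- The *pause* comes first and has $\lceil\alpha_b^{k/K-1}\rceil$ issues. In it, every agent of $\mathcal R$ has $\xi_i(s)=\epsilon_s$.
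- The *sweep* has one issue for each value $\varphi$ of $\phi$, in decreasing order. At that issue the agents with $\phi_i=\varphi$ are *open*, meaning $\xi_i(s)=1$. The other agents of $\mathcal R$ have $\xi_i(s)=\epsilon_s$.

Agents outside $\mathcal R$ have susceptibility $1$. Since $\phi$ is not constant, this is a schedule, and all agents are persistent.

If $\alpha_{b+1}\ge\alpha_b/2$, block $b$ contributes at least $2^{-k-1}\alpha_b^k$ to the convergent series in the hypothesis. Along the remaining blocks, $\alpha_b$ decreases geometrically. Hence
$$\sum_b\alpha_b^k<\infty.\tag{3}$$
Fix a large $b_0$, and reset all susceptibilities before block $b_0$ to $\epsilon_s$. The corresponding matrices are invertible. We can therefore choose $x(0)$ so that $x_i=c_i$ on $\mathcal R$ when block $b_0$ begins.

*A backward walker.* The expansion $\Psi=\sum_{p\ge0}(\Xi W)^p(I-\Xi)$ represents opinions as expectations. A walker passes through the issues in reverse order. At issue $s$ and vertex $i$, it ends that issue with probability $1-\xi_i(s)$. Otherwise it moves according to row $i$ of $W(s)$ and repeats.

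A move is *free* if it starts at an open vertex, and is a *leak* otherwise. Given the walker's history, issue $s$ contains at least $a$ leaks with probability at most $\epsilon_s^a$. A union bound gives, for every set $S$ of issues,
$$\Pr(\text{at least }a\text{ leaks in }S)\le\Big(\sum_{s\in S}\epsilon_s\Big)^a.\tag{4}$$

Fix an edge $(i^*,j^*)$ with $D_{i^*j^*}=1$. Start the walker at $j^*$ at the end of a block, and stop it at the beginning of block $b_0$. Renumber the blocks $p=0,1,\dots$ in the order in which it meets them. When it is at $v$ after following the walk $P$, put $\Theta=\phi_v+D(P)$, ignoring self-loops. A move along $(i,j)$ increases $\Theta$ by $\Delta_{ij}\ge0$.

Define a clock by $\vartheta=p+\varphi$ at the issue of sweep $p$ with value $\varphi$, and by $\vartheta=p+1$ in pause $p$. The walker never ends an issue at an open vertex, so by induction $\Theta\ge\vartheta$ at all times. Say that it *fails* if $\Theta\ge\vartheta+1$ at some moment. Before failure, every free move starts with $\Theta=\vartheta$.

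*The probability of failure.* Suppose the first failure occurs in pause $p-1$ or sweep $p$. Then $\Theta\ge p+1$, and there are two cases.

First suppose a free move has been made in sweep $p$. Since the start of the last one, $\Theta$ has increased by at least $1$. Looseness shows that at least $k$ leaks followed it, all in sweep $p$.

Otherwise consider the move that raised $\lfloor\Theta\rfloor$ to $p$. For $p=0$, use $(i^*,j^*)$ as a fictitious preceding move. For $p\ge1$, this move was made no earlier than sweep $p-1$, since there was no earlier failure. All later moves up to failure are leaks, because $\Theta\ge p$ exceeds every clock value of sweep $p-1$. Together with this move they form a walk with $D\ge2$. Sparseness gives at least $K$ leaks within sweep $p-1$, pause $p-1$ and sweep $p$.

The sum of $\epsilon_s$ over the sweep of block $b$ is at most $n\alpha_b$. Over its pause the sum is at most $2\alpha_b^{k/K}$. By (4), the two cases together have probability at most $(n^k+(2n+2)^K)\alpha_b^k$, where $b$ is the smallest original block number involved. Each $b$ occurs in this way at most twice. By (3), a large $b_0$ makes the total failure probability less than $1/4$, wherever the walker starts in time.

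If the walker passes through $p$ blocks without failure, it changes color exactly $p$ times. At the end of block $b_0+p-1$ we therefore have $(-1)^pc_{j^*}x_{j^*}\ge1/2$. Thus $x_{j^*}$ does not converge. ∎

**Remark 2.** By continuity of $\Psi$, each susceptibility equal to $1$ can be lowered slightly while the sum of the resulting changes in the matrices stays arbitrarily small. The oscillation then survives with every agent partially stubborn at every issue.

## 4. Structure of persistent disagreement over issue sequences

In this section $\mathcal G$ is strongly connected, all agents are persistent, and $x$ is a solution that does not tend to consensus. After an affine change of scale,
$$\max_ix_i(t)\downarrow1,\qquad\min_ix_i(t)\uparrow-1.$$
By Lemma 3, every agent has upper limit $1$ and lower limit $-1$.

### 4.1 Traces and epochs

A positive *gauge* is a solution $y=B\mathbf 1-x$ that is nonnegative at the times considered. A negative gauge has the form $y=B\mathbf 1+x$. Necessarily $B\ge1$. Thus $y_i(t)\le\eta<1$ implies that $|x_i(t)|\ge1-\eta$ and that $x_i(t)$ has the sign of the gauge.

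Given a gauge, a bound $\beta\ge y_i(t)$ and a walk from $i$, a *trace* starts at $(i,t)$ and runs backward in time. From the point $(v,u)$ it proceeds as follows.

- If $y_v(u-1)\le\beta$, it *waits*, passing to $(v,u-1)$.
- Otherwise it *moves* to $(v',u)$, where $v'$ is the next vertex of the walk, and $\beta$ is replaced by $\beta/w$.

By Lemma 2(i), $y$ never exceeds the current bound along the trace.

Fix a closed walk $\Gamma$ that uses every edge, and let $L\ge n$ be its length. Extend it periodically to $(v_p)_{p\in\mathbb Z}$. Call $p$ a *position*, and put $o=v_0$. While their bounds remain below $1$, traces have two properties.

**(T1)** The times of any fixed number of initial moves tend to infinity with the starting time. Indeed, a trace cannot wait through a change of sign, and every agent changes sign infinitely often.

**(T2)** Traces of opposite signs along $\Gamma$ cannot overtake each other. They are monotone lattice paths in position and time, and they have no common point.

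Consider the cyclic sequence $x_{v_0}(t),\dots,x_{v_{L-1}}(t)$, and delete its terms of modulus less than $1-\eta$. Let $z(t,\eta)$ be the number of sign changes that remain. For $0<\eta<1/2$, this is an even integer in $[2,L]$, nondecreasing in $\eta$. Put
$$q=\min_{0<\eta<1/2}\ \limsup_{t\to\infty}z(t,\eta),$$
and let $\eta_0$ attain the minimum. Set
$$\eta_1=\eta_0w^L/2,\qquad\eta_2=\eta_1w^L/2.$$
A constant $d\in(0,\eta_2]$ will be fixed in Lemma 7. Choose $s_0$ such that
$$z(t,\eta_0)\le q\quad\text{and}\quad\max_i|x_i(t)|\le1+d\qquad(t\ge s_0).\tag{5}$$
Unless stated otherwise, the gauges use $B=1+d$. For $\eta\ge d$, a point with $|x_i(t)|\ge1-\eta$ can then start a trace with bound $2\eta$.

We use the following terms.

- Agent $i$ is *extreme* at $t$ if $|x_i(t)|\ge1-\eta_1$.
- The extreme times of an agent split into maximal runs of one sign, its *epochs*. These are numbered consecutively, with even numbers for positive epochs. The number of the last epoch of $i$ begun at or before $t$ is $e_i(t)$.
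- A *contact* of adjacent agents is a time at which both are extreme with the same sign.
- A time $t$ is *saturated* if $z(t,\eta_2)\ge q$.
- A *train* is an $L$-periodic family of traces along $\Gamma$, with $q$ traces per period and alternating signs.

Choose $s_1>s_0$ so that every agent has been extreme before $s_1$. By (T1), we may also require that every trace started at a time $t\ge s_1$ with bound $2\eta_2$ makes its first $L$ moves after $s_0$.

**Lemma 4.** Suppose $t\ge s_1$ is saturated and belongs to epoch $m+1$ of agent $i$. Then epoch $m$ of $i$ contains a contact with every agent adjacent to $i$.

**Proof.** By symmetry assume $x_i(t)<0$. Take any position $p$ with $v_p=i$, and start a train at $t$ with bound $2\eta_2$. Let $A$ be its positive trace that starts nearest to the left of $p$.

The trace $A$ reaches $p+1$ within $L$ moves, with bound at most $\eta_1$. Its arrival at $p$ and its departure are therefore contacts of $i$ with $v_{p-1}$ and $v_{p+1}$, in one positive epoch. Since $\Gamma$ uses every edge, it suffices to show that this epoch is $m$.

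Otherwise its number is at most $m-2$. Let $u>s_0$ be the time at which $A$ arrives at $p$. There are then extreme times $t',t''$ of $i$ with
$$u<t'<t''<t,\qquad x_i(t')<0<x_i(t'').$$
Start a negative trace $X$ at $(p,t)$ and a positive trace $Y$ at $(p,t'')$, both with bound $2\eta_1$.

Let $A^+$ be the translate of $A$ by $L$. At time $t'$ it is still to the left of $p+L$. Consider the $q-1$ traces of the train from the first positive one to the right of $p$ through $A^+$. Apply (T2) from right to left to these traces, then to $X$ and $Y$. Down to time $t'$ they all keep their order and make fewer than $L$ moves, so their bounds are at most $\eta_0$.

At time $t'$ we find, from left to right, $A$, position $p$, $Y$, $X$ and these $q-1$ traces. Their signs alternate. Hence $z(t',\eta_0)\ge q+2$, contrary to (5). ∎

### 4.2 Locking of the epochs

Call an interval $J\subseteq[s_1,\infty)$ *regular* if all its times are saturated and it contains a contact for every edge. Fix a spanning tree of $\mathcal G$ directed away from $o$.

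**Lemma 5.** Let $J$ be regular. After an even constant is added to the epoch numbers of each agent, there are even integers $\mu_{ij}$, zero on the tree, such that $e_i(t)-e_j(t)=\mu_{ij}$ at every contact $t\in J$ of the edge $(i,j)$. Moreover,
$$|e_i(t)-e_j(t)|\le2n\qquad(i,j\in V,\ t\in J),\tag{6}$$
and hence $|\mu_{ij}|\le2n$.

**Proof.** Let $i,j$ be adjacent and let $u<u'$ lie in $J$. Every epoch of $i$ numbered strictly between $e_i(u)$ and $e_i(u')$ lies in $(u,u')$. By Lemma 4 it contains a contact with $j$. These contacts alternate in sign, so
$$e_j(u')-e_j(u)\ge e_i(u')-e_i(u)-2.$$
The term $-2$ can be omitted if $u$ and $u'$ are contacts themselves.

Exchanging $i$ and $j$ shows that $e_i-e_j$ has one even value at all contacts in $J$, and stays within $2$ of it throughout $J$. Renumber the epochs to make this value zero on the tree. Summing along paths of the underlying undirected tree gives (6). ∎

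We obtain a third property of traces.

**(T3)** Along a trace in $J$ with bound at most $\eta_1$, the epoch number is unchanged by waiting and decreases by $\mu_{ij}$ at a move along $(i,j)$.

The bound of a trace deteriorates with each move. The next lemma shows that, on a regular interval, the deterioration need not accumulate. When $\mu(\Gamma)>0$, let $g$ be the greatest common divisor of the $\mu_{ij}$. It is even and at most $2n$.

**Lemma 6.** There are an integer $F\ge1$ and a constant $C\ge1/w$, depending only on $\mathcal G$ and $w$, with the following property. Let $J$ be regular with $\mu(\Gamma)>0$. Let $y$ be any gauge on $[t_0,t]\subseteq J$, and suppose $y_i(t)\le\delta\le\eta_1/C$. If
$$m\equiv e_i(t)\pmod g,\qquad e_o(t_0)+F\le m\le e_i(t)-F,$$
then epoch $m$ of each agent $j$ contains a time $f\in(t_0,t]$ at which $y\le C\delta$ at $j$ and at all neighbors of $j$.

**Proof.** Since $\mu$ vanishes on the tree, each $\mu_{ij}$ is a difference of the sums of two closed walks at $o$. The sums of such walks therefore form an additive semigroup with greatest common divisor $g$. It has the positive element $\mu(\Gamma)$, so it contains all large multiples of $g$.

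Consequently there are integers $F_0,\Lambda\ge1$ with this property: for any two agents and any multiple of $g$ in $[F_0,F_0+4n]$, some walk from the first to the second has that $\mu$-sum and at most $\Lambda$ edges. Only finitely many $\mu$ are possible, so $F_0$ and $\Lambda$ can be chosen uniformly. Put
$$F=F_0+2n(\Lambda+1),\qquad C=w^{-\Lambda-1}.$$

We first show that
$$Z(u)=\{v:\ y_v(u)\le\delta,\ e_v(u)\equiv m\ (\mathrm{mod}\ g)\}$$
is nonempty for every $u\in[t_0,t]$. It contains $i$ when $u=t$. Suppose it is nonempty at some $u>t_0$, and let $Z_0$ be the set of minimizers of $y_v(u)$ in $Z(u)$.

Assume that $y_v(u-1)>y_v(u)$ for all $v\in Z_0$. By Lemma 2(i), every neighbor $v'$ of such a $v$ is in contact with it at $u$. Thus $e_{v'}(u)\equiv m$, and minimality gives $y_{v'}(u)\ge y_v(u)$. The weighted inequality in Lemma 2(i) forces equality, so $v'\in Z_0$. Strong connectivity gives $Z_0=V$, which is impossible because both signs are present. Hence some $v\in Z_0$ has $y_v(u-1)\le\delta$, and this $v$ lies in $Z(u-1)$.

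Choose $v(u)\in Z(u)$ with $v(t)=i$. By (6), the number $e_{v(u)}(u)-m$ changes by at most $4n+1$ per issue. It is negative at $t_0$ and at least $F_0$ at $t$. It therefore lies in $[F_0,F_0+4n]$ for some $u$.

Take a walk from $v(u)$ to $j$ with this $\mu$-sum and at most $\Lambda$ edges. Trace it from time $u$ with bound $\delta$. By (T3), the epoch numbers along the trace are at least $m-2n\Lambda>e_o(t_0)+2n$. By (6), the trace cannot reach time $t_0$. It arrives at $j$ in epoch $m$ and stops waiting there at some time $f>t_0$. Lemma 2(i) at $f$ gives the conclusion. ∎

**Lemma 7.** Put $N=2F+2$ and $d=\eta_2w^{(N+1)L}/(2C)$. Then $[s_1,\infty)$ is regular and $\mu(\Gamma)>0$.

**Proof.** By the definition of $q$, there are arbitrarily large $t^*$ with $z(t^*,d)\ge q$. Let $J=[t_0,t^*]$ be the longest interval of saturated times in $[s_1,t^*]$ ending at $t^*$. Suppose $t_0>s_1$, so that $t_0-1$ is not saturated.

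Start a train at $t^*$ with bound $2d$. Let $X_0,\dots,X_{q-1}$ be its traces starting at increasing positions in $[-L,0)$. If one trace made fewer than $(N-1)L$ moves in $J$, then by (T2) all would make fewer than $NL$. This would make $t_0-1$ saturated. Hence each makes at least $(N-1)L$ moves in $J$, and $J$ is regular.

Put $\lambda=\mu(\Gamma)$, and let $m_\ell$ be the epoch in which $X_\ell$ visits position $0$. The trace $X_{q-1}$ visits position $L$ in epoch $m_{q-1}-\lambda$. The translate of $X_0$, which is ahead of it, does so in epoch $m_0$. Also, $X_0$ reaches position $(N-2)L$ in $J$. Therefore (T2) and (T3) give
$$m_0<\dots<m_{q-1}<m_0+\lambda,\qquad m_0-(N-2)\lambda\ge e_o(t_0).\tag{7}$$
In particular, $\lambda>0$.

Let $r$ be the largest integer with $m_0-r\lambda\ge e_o(t_0)+F$. By (7), $r\ge F$. Apply Lemma 6 to the visits at position $0$, with $\delta=2dw^{-L}$. It gives times $u_0<\dots<u_{q-1}$ in $J$, in the epochs $m_\ell-r\lambda$ of $o$. From each point $(0,u_\ell)$ we can start a new trace along $\Gamma$ with bound $2Cdw^{-L}$.

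Within $J$, the new trace $\ell$ can reach position $L$ only in epoch $m_\ell-(r+1)\lambda<m_0-r\lambda$. At time $u_0$, the new traces therefore lie in $[0,L)$, in alternating order. With their translates they form a train.

Maximality of $r$ and (7) give $m_\ell-r\lambda<e_o(t_0)+F+2\lambda$. By (T3), no new trace makes $(F+2)L\le NL$ moves in $J$. The new train thus reaches time $t_0-1$ with bounds at most $2Cdw^{-(N+1)L}=\eta_2$. This makes $t_0-1$ saturated, a contradiction.

So $t_0=s_1$. Since $t^*$ is arbitrarily large, all times from $s_1$ on are saturated. For a sufficiently large $t^*$, (T1) shows that each trace of the first train makes $NL$ moves after $s_1$. This gives a contact on every edge, and the argument for (7) gives $\mu(\Gamma)>0$. ∎

### 4.3 Loss of disagreement

From now on, $\mu$ and $g$ refer to $J=[s_1,\infty)$. Trace a simple cycle from a late point with $|x_i(t)|\ge1-\eta_2$. The trace returns to $i$ at a time no later than $t$, so by (T3) the cycle has nonnegative $\mu$-sum. We can therefore define the *phase*
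$$h_i(t)=\min\{e_j(t)+\mu(P):\ j\in V,\ P\text{ a walk from }i\text{ to }j\},$$
where the empty walk is allowed. The minimum is attained on a simple path. Each $h_i$ is nondecreasing and, with $H=2n^2$,
$$h_i(t)\le h_j(t)+\mu_{ij}\quad\text{for }(i,j)\in E,\qquad|h_i(t)-e_o(t)|\le H.\tag{8}$$
For large $t$ we also have
$$|x_i(t)|\ge1-\eta_2\ \Longrightarrow\ h_i(t)=e_i(t).\tag{9}$$
Indeed, tracing a simple path $P$ from $(i,t)$ to $j$ shows that $e_j(t)\ge e_i(t)-\mu(P)$.

**Theorem 2.** Let $\mathcal G$ be strongly connected and all agents persistent. If system (1) does not achieve consensus, there is an admissible pair $(k,K)$ such that
$$\sum_s\epsilon_s^{k+1-k/K}<\infty$$
for every nonincreasing sequence with $0\le\epsilon_s\le\min_i\xi_i(s)$.

**Proof.** Use the solution and notation above. Let $t_m$ be the first time of epoch $m$ of $o$. Put $R=F+8H$ and
$$\delta_m=\operatorname{osc}x(t_{m-R})-\operatorname{osc}x(t_{m+R}),\qquad \alpha_m=\epsilon_{t_m},\qquad \sigma_m=\sum_{t_m\le s<t_{m+1}}\epsilon_s.$$
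By telescoping, $\sum_m\delta_m<\infty$. Below, $m$ is large enough that $C\delta_m\le\eta_2$ and (9) holds from $t_{m-R}$ on. The letter $c$ denotes positive constants independent of $m$.

*Step 1: a class of windings.* Use the gauges
$$\Big(\max_ix_i(t_{m-R})\Big)\mathbf 1-x,\qquad x-\Big(\min_ix_i(t_{m-R})\Big)\mathbf 1.$$
At time $t_{m+R}$, each is at most $\delta_m$ at some agent. Let $a_+$ and $a_-$ be the epoch numbers of these two agents. They have opposite parity, so they are distinct modulo $g$. Call an integer *marked* if it is congruent to one of them modulo $g$.

For each agent $i$ and marked $l$ with $|l-m|\le7H$, Lemma 6 gives a time $f(i,l)$ in epoch $l$ of $i$. At this time the gauge of the corresponding sign is at most $C\delta_m$ at $i$ and its neighbors. By (9), $h_i(f(i,l))=l$.

Put $\nu(l)=\lfloor(l-a_+)/g\rfloor+\lfloor(l-a_-)/g\rfloor$, and define
$$D^t_{ij}=\nu(h_j(t)+\mu_{ij})-\nu(h_i(t))=\frac{2\mu_{ij}}g+\nu(h_j(t))-\nu(h_i(t)).$$
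By (8) and $\mu(\Gamma)>0$, this is an integer winding. Its equivalence class $\mathcal C$ depends on neither $t$ nor $m$. For a walk $P$ from $i$ to $j$,
$$D^t(P)=\#\{\text{marked integers in }(h_i(t),\,h_j(t)+\mu(P)]\}.\tag{10}$$
Let $k$ be the largest integer for which $\mathcal C$ contains a $k$-loose winding, with $k=0$ if there is none.

*Step 2: the loss caused by turning.* With the convention $0^0=1$, we claim that
$$C\delta_m\ge\eta_2(w\alpha_m)^k.\tag{11}$$
Suppose not. Let $l\in[m-7H,m-H)$ be marked. By (6), $f=f(i,l)<t_m$, so all susceptibilities at issue $f-1$ are at least $\alpha_m$.

Let $P$ be a walk with $k+1$ edges from $i$ to $j$. At time $f$ the gauge is at most $C\delta_m$ at its first two vertices. Applying Lemma 2(ii) to the other $k$ edges shows that it is at most $\eta_2$ on all of $P$. Every edge of $P$ thus has a contact at $f$, and (9) gives
$$h_j(f(i,l))+\mu(P)=l.\tag{12}$$

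Fix a marked $l_0\in[m-5H,m-4H)$. Let $t=f(v,l_0)$ for any agent $v$, and let $l$ be the least marked integer above $h_i(t)$. By (6) and (8), $l_0-2H\le l\le l_0+3H$, so (12) applies. Monotonicity of the phases gives $t<f(i,l)$, and then $h_j(t)+\mu(P)\le l$. By (10), $D^t(P)\le1$.

When $v=i$, equation (12) with $l_0$ gives $D^t(P)=0$. Hence the average $\frac1n\sum_vD^{f(v,l_0)}$ has sum at most $1-1/n$ on every walk with $k+1$ edges. It belongs to $\mathcal C$, which contradicts the choice of $k$ and proves (11).

Since $\delta_m\to0$, (11) implies $k\ge1$. Let $K$ be the largest integer for which $\mathcal C$ contains a $K$-sparse winding. By Lemma 1, $K$ is finite and at least $k$, so $(k,K)$ is admissible.

*Step 3: the loss caused by pausing.* We claim that
$$\delta_m\ge c\min\{1,\sigma_m\}^K.\tag{13}$$
By (8), the vector $h$ changes at most $Q=n(2H+1)$ times on $[t_m,t_{m+1}]$. Put $b=\min\{1,\sigma_m\}/(2K(Q+1))$. If $\alpha_m\ge b$, then (13) follows from (11) and $k\le K$.

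Otherwise every term of $\sigma_m$ is less than $b$. Cutting greedily gives $K(Q+1)$ consecutive pieces, each with sum in $[b,2b)$. On some $K$ consecutive pieces, $h$ does not change. Thus there are times $u_K<\dots<u_0$ in $[t_m,t_{m+1}]$ such that $h$ is constant on $[u_K,u_0]$ and
$$\sum_{u_{r+1}\le s<u_r}\epsilon_s\ge b\qquad(0\le r<K).$$

The winding $D^{u_0}$ is not $(K+1)$-sparse. Take a walk $P=(i_0,\dots,i_{K+1})$ with $D^{u_0}(P)\ge2$, and let $l$ be the least marked integer above $h_{i_0}(u_0)$. Then $|l-m|\le7H$ and, by (10),
$$h_{i_{K+1}}(u_K)+\mu(P)>l.\tag{14}$$

Let $y$ be the gauge corresponding to $l$, and put $\beta_r=C\delta_m(2/(wb))^r$. Suppose $\beta_K\le\eta_2$. We construct times $f_r\ge u_r$, for $0\le r\le K$, such that
$$y_{i_{r+1}}(f_r)\le\beta_r,\qquad e_{i_{r+1}}(f_r)+\mu(i_0,\dots,i_{r+1})=l.\tag{15}$$
The time $f_0=f(i_0,l)>u_0$ has these properties. Given $f_r$ with $r<K$, there are two cases.

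- If $y_{i_{r+1}}\le\beta_r$ throughout $[u_{r+1},f_r]$, Lemma 2(iii) gives a time $f_{r+1}\in(u_{r+1},f_r]$ with $y_{i_{r+2}}(f_{r+1})\le\beta_{r+1}$.
- Otherwise the trace from $(i_{r+1},f_r)$ with bound $\beta_r$ moves to $i_{r+2}$ at a time $f_{r+1}>u_{r+1}$. Its new bound is $\beta_r/w\le\beta_{r+1}$.

In both cases $f_{r+1}$ is a contact in the same epoch of $i_{r+1}$, so (15) holds for $r+1$. For $r=K$, (9) and (15) give $h_{i_{K+1}}(f_K)+\mu(P)=l$. Since $f_K\ge u_K$, this contradicts (14). Hence $\beta_K>\eta_2$, which is (13).

*Step 4: summation.* Since $\delta_m\to0$, (13) shows that $\sigma_m<1$ eventually. Raise (11) to the power $1-1/K$ and (13) to the power $1/K$, and multiply:
$$\delta_m\ge c\,\alpha_m^{k-k/K}\sigma_m\ge c\sum_{t_m\le s<t_{m+1}}\epsilon_s^{k+1-k/K}.$$
The pair $(k,K)$ depends only on $\mathcal C$. Summing over $m$ completes the proof. ∎

## 5. Opinion consensus with issue-dependent stubbornness

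We can now prove the main result. In both theorems, $W(s)$ is any given sequence satisfying Assumption 1, and in particular it may be constant.

**Theorem 3.** Let $\epsilon_s\in(0,1)$ be nonincreasing. System (1) achieves consensus under every schedule with $\xi_i(s)\ge\epsilon_s$ for all $i,s$ if and only if $\mathcal G$ is rooted and
$$\sum_{s=0}^\infty\epsilon_s^{\gamma(\mathcal G)}=\infty.$$

**Proof.** *Sufficiency.* Since $\gamma(\mathcal G)\ge1$, all agents are persistent. The opinions in $\mathcal R$ evolve independently of the others. If $\mathcal R$ is a single agent, its opinion is constant. Otherwise Theorem 2 shows that they converge to a common limit, because $k+1-k/K\le\gamma(\mathcal G)$ for every admissible pair.

Every agent has a walk to $\mathcal R$. By Lemma 3(i), both the largest and the smallest opinion converge to the common limit in $\mathcal R$.

*Necessity.* If there are two closed components, they can keep different constant opinions. If $\sum_s\epsilon_s<\infty$, take $\xi_i(s)=\epsilon_s$ and apply Lemma 3(ii). In the remaining case, $\sum_s\epsilon_s=\infty$ and $\sum_s\epsilon_s^{\gamma(\mathcal G)}<\infty$. Then $\gamma(\mathcal G)>1$ is attained by an admissible pair, and Theorem 1 applies. ∎

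**Remark 3.** Constant positive susceptibilities admit a constant lower bound, so Theorem 3 contains Theorem 2 of Tian and Wang (2018). For $\epsilon_s=(s+2)^{-a}$ with $a>0$, consensus on a rooted network is guaranteed exactly when $a\le1/\gamma(\mathcal G)$.

The next theorem imposes no common lower bound, so agents may be fully stubborn for arbitrarily long periods.

**Theorem 4.** Let $\mathcal G$ be rooted. System (1) achieves consensus under every schedule in which all agents are persistent if and only if $\mathcal R$ has no $1$-loose winding.

**Proof.** *Sufficiency.* There is no admissible pair. Theorem 2 and Lemma 3(i) give consensus as in the preceding proof.

*Necessity.* If a $1$-loose winding exists, $(1,1)$ is admissible by Lemma 1(ii). Apply Theorem 1 with $\epsilon_s=2^{-s-1}$. ∎

For $m\ge1$, put $\gamma_{2m}=m-1+1/m$ and $\gamma_{2m+1}=m$.

**Corollary 1.** Let $\mathcal G$ be rooted and $r\ge2$. If each edge of $\mathcal R$ lies on a cycle of length at most $r$, then $\gamma(\mathcal G)\le\gamma_r$. In particular, $\gamma(\mathcal G)\le\gamma_n$, with equality for the directed ring.

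**Proof.** The expression $1+k(1-1/K)$ is nondecreasing in both variables, so Lemma 1(iii) gives the bound. On the ring with $n\ge3$, the constant winding $2/n$ is $(\lceil n/2\rceil-1)$-loose. The indicator of two edges as far apart as possible is equivalent to it and is $\lfloor n/2\rfloor$-sparse. For $n=2$, both sides equal $1$. ∎

On some networks we also obtain a criterion for each individual schedule.

**Corollary 2.** Let $\mathcal G$ be strongly connected with no $1$-loose winding. This holds whenever the pairs of mutual neighbors form a connected graph on $V$. Suppose all $\xi_i(s)<1$. Then system (1) achieves consensus if and only if at most one agent has $\sum_s\xi_i(s)<\infty$.

**Proof.** A $1$-loose winding vanishes on every two-cycle, since the sum there is even and less than $2$. If the two-cycles connect $V$, any other edge can be completed through them to a closed walk with sum less than $1$. The winding would then vanish everywhere, which is excluded.

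If all agents are persistent, Theorem 4 applies. If exactly one is not, its opinion converges. Applying Lemma 3(i) along paths to it shows that the largest and smallest opinions tend to its limit. If two agents are not persistent, use Lemma 3(ii). ∎

No symmetry or reversibility of the weights is needed in Corollary 2.

## 6. Examples

**Example 1** (A ring of four agents). Take the edges $(1,2),(2,3),(3,4),(4,1)$. The best pair is $(k,K)=(1,2)$, so $\gamma=3/2$. The lower bound $\epsilon_s=(s+2)^{-a}$ guarantees consensus exactly when $a\le2/3$.

For $a>2/3$, the construction of Theorem 1 uses $c=(1,1,-1,-1)$. Each block begins with a pause of about $\epsilon_s^{-1/2}$ issues. Agents $2$ and $4$ are then open for one issue, and agents $1$ and $3$ for the next. Each block nearly reverses the opinion vector. Taking $2/3<a\le1$ shows that $\sum_s\min_i\xi_i(s)=\infty$ does not ensure consensus, even on a fixed strongly connected network.

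**Example 2** (A ring with three one-way edges). Take the directed ring on $2m+1$ agents. Add the reverse of every edge except $(m,m+1)$, $(2m,2m+1)$ and $(2m+1,1)$.

A $1$-loose winding vanishes on the mutual edges, so its values on the three one-way edges sum to $2$. The value $2/3$ on each gives such a winding. No winding is $2$-loose, since the two consecutive one-way edges would sum to less than $1$ and the third would exceed $1$.

The indicator of $(m,m+1)$ and $(2m+1,1)$ is an equivalent $m$-sparse winding, and Lemma 1(iii) gives $K\le m$. Hence $\gamma=2-1/m$. The parameters $k$ and $K$ can therefore be arbitrarily far apart.

## 7. Conclusions

For a fixed rooted digraph with edge weights bounded away from zero, one graph invariant decides which nonincreasing lower bounds on susceptibility guarantee consensus over issue sequences. A circular layout of the root component decides whether non-summable susceptibilities alone suffice.

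Except in Corollary 2, these criteria concern whole classes of schedules, and a particular schedule may achieve consensus when they fail. Changing edge sets, which Wang et al. (2023) allow, and the bounded-confidence model of Tian and Wang (2018) are not covered. The complexity of computing $\gamma(\mathcal G)$ is left open.
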